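# The Sample Complexity of Rare Rewards in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy learning for uniformly ergodic Markov decision processes (MDPs) whose optimal average reward $\bar\alpha$ may be arbitrarily small. Wang, Blanchet and Glynn (2023) showed that $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ samples from a generative model yield a policy earning $\bar\alpha-\epsilon$. We ask for the stronger guarantee $e^{-\epsilon}\bar\alpha^{1+\epsilon}$, with no lower bound on $\bar\alpha$ or on the transition probabilities. Its cost depends on how the output policy is randomized. For deterministic stationary policies, no finite sample size suffices. For randomized stationary policies, we prove a lower bound of $t_{\rm mix}\exp(\Omega((|S|+\log|A|)/\epsilon))$ and match its exponent when $t_{\rm mix}$ is bounded. For mixtures of deterministic policies and fixed $\epsilon$, the sample complexity is $t_{\rm mix}(|S||A|)^{1+1/\epsilon}$ up to $|S|^3$ and logarithmic factors, once $t_{\rm mix}\ge 3\log_2|S|$. Thus two forms of randomization that are equivalent in a known MDP are exponentially far apart for learning.

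## 1 Introduction

This paper establishes how far the optimal additive guarantee for average reward MDPs (AMDPs) can be strengthened toward a multiplicative one, in the same model and under the same mixing assumption.

For a uniformly ergodic AMDP, Wang, Blanchet and Glynn (2023) learn a policy with average reward at least $\bar\alpha-\epsilon$ from $\widetilde O(|S||A|t_{\rm mix}\epsilon^{-2})$ samples. This matches the lower bound of Jin and Sidford (2021). The guarantee is empty when $\bar\alpha\le\epsilon$. That case is typical when the goal is to make a rare event happen as often as possible, as in stress testing a stable system. Taking $\epsilon$ proportional to $\bar\alpha$ makes the sample size grow without bound as the event becomes rarer.

Rare event simulation suggests a different goal, which is to get the exponent right (compare logarithmic efficiency in Asmussen and Glynn, 2007). Write $\ell(x)=\log(e/x)$. We call a policy with average reward $\alpha$ **$\epsilon$-efficient** if
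$$\alpha\ \ge\ e^{-\epsilon}\bar\alpha^{1+\epsilon},\qquad\text{that is,}\qquad \ell(\alpha)\le(1+\epsilon)\,\ell(\bar\alpha).\tag{1.1}$$
This implies $\bar\alpha-\alpha\le\epsilon\bar\alpha\ell(\bar\alpha)\le\epsilon$, so it strengthens the additive guarantee.

We ask whether (1.1) can be achieved with a sample size that does not depend on $\bar\alpha$. The difficulty is that all of the reward may come through transitions that never appear in the sample.

**Theorem 0 (Informal).** *For uniformly ergodic AMDPs, the sample complexity of learning an $\epsilon$-efficient policy is:*

1. *infinite, if the policy must be stationary and deterministic;*
2. *$\exp(\Theta((|S|+\log|A|)/\epsilon))$ for bounded $t_{\rm mix}$, if it may be stationary and randomized;*
3. *between $\Omega(t_{\rm mix}(|S||A|)^{1+1/\epsilon})$ and $\widetilde O(t_{\rm mix}|S|^3(|S||A|)^{1+1/\epsilon})$ for fixed $\epsilon$ and $t_{\rm mix}\ge3\log_2|S|$, if it may be a mixture of deterministic policies.*

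Theorems 1–4 give the formal statements. The lower bound in item 2 already holds with two actions and $t_{\rm mix}=1$.

**Table 1.** Sample complexities at constant confidence. Here $H$ bounds the optimal bias span. In the last two rows $\epsilon$ is fixed.

| Guarantee | Output | Sample complexity | Origin |
|---|---|---|---|
| additive | deterministic | $\Omega(\vert S\vert\vert A\vert t_{\rm mix}\epsilon^{-2})$ | Jin and Sidford (2021) |
| additive | deterministic | $\widetilde O(\vert S\vert\vert A\vert t_{\rm mix}\epsilon^{-2})$ | Wang et al. (2023) |
| additive | deterministic | $O(\vert S\vert\vert A\vert H\epsilon^{-2}\log(\vert S\vert\vert A\vert))$ | Zurek and Chen (2026) |
| (1.1) | deterministic | $\infty$ | Theorem 2 |
| (1.1) | randomized stationary | $t_{\rm mix}\exp(\Omega((\vert S\vert+\log\vert A\vert)/\epsilon))$ | Theorems 1, 2 |
| (1.1) | randomized stationary | $\exp(O((\vert S\vert\log(2t_{\rm mix})+\log\vert A\vert)/\epsilon))$ | Theorem 4 |
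| (1.1) | mixture | $\Omega(t_{\rm mix}(\vert S\vert\vert A\vert)^{1+1/\epsilon})$ | Theorem 2 |
| (1.1) | mixture | $\widetilde O(t_{\rm mix}\vert S\vert^3(\vert S\vert\vert A\vert)^{1+1/\epsilon})$ | Theorem 3 |

### 1.1 Literature Review

**Additive error for AMDPs.** Wang et al. (2023) combined the discounted reduction of Jin and Sidford (2021) with the perturbed planning method of Li et al. (2020). Zurek and Chen (2024) replaced $t_{\rm mix}$ by the bias span, and Zurek and Chen (2026) found the exact logarithmic factor for nonadaptive sampling. These methods return stationary policies. Theorems 1 and 2 therefore show that no sharper analysis of them can give (1.1) at polynomial cost.

**Relative error for Markov chains.** O'Cinneide (1993) showed that small relative errors in transition probabilities cause small relative errors in the stationary distribution. Thiede, Van Koten and Weare (2015) refined this bound. The closest statistical work we know is that of Cheng and Weare (2024), who obtain relative accuracy for rare event prediction from polynomially many samples. They evaluate a fixed chain and assume, among other things, that transitions of non-negligible probability connect the state space. We optimize over policies and assume only mixing.

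**Randomization.** In a known unichain MDP, mixtures and randomized stationary policies generate the same state-action frequencies (Puterman, 1994, Chapter 8). Stationarity is known to be restrictive in non-rectangular robust MDPs (Wiesemann, Kuhn and Rustem, 2013) and in single-trajectory exploration (Mutti, De Santi and Restelli, 2022). Mixtures are a standard way to cover a state space (Hazan et al., 2019), and random perturbations are a standard way to explore (Osband, Van Roy and Wen, 2016). To our knowledge, the sample complexity of (1.1) has not been determined before for any of the three classes.

### 1.2 Methodology

The main lower bound uses a corridor that can be crossed in either direction. One unobserved transition enters it at one end, and another leads from the opposite end to the reward. A mixture can choose a direction by a coin flip and lose a factor of two. A stationary policy that serves both directions must randomize again at each state, and it loses a factor exponential in the length of the corridor.

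For mixtures, we observe that an unobserved transition acts like a small extra reward at the pair from which it starts. Summarizing a row of the kernel by one scalar is an idea of Agarwal, Kakade and Yang (2020). We guess the positions and orders of magnitude of these extra rewards. To do so, we take the perturbed planning method used by Wang et al. (2023), discard rarely observed transitions, and raise the uniform perturbation to a large power.

For stationary policies, we show that a single path carries an exponentially small but sufficient share of the optimal reward. Heading toward a fresh random target at each step then follows any most likely observed route at a cost of only $e^{O(|S|)}$.

## 2 Markov Decision Processes: Definitions

The sets $S$ and $A$ are finite, with $|S|,|A|\ge2$. The reward $r:S\times A\to[0,1]$ is known, and the transition laws $p_{s,a}$ are unknown. Let $\Pi$ be the set of deterministic stationary policies. A stationary policy $\pi$, possibly randomized, induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. We write $p[f]=\sum_sp(s)f(s)$. Inequalities between vectors or matrices are entrywise.

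### 2.1 Discounted MDPs

For a nonnegative matrix $Q$ and a number $\lambda>0$, define
$$\mathcal L_Qf(s)=\sum_{s'}Q(s,s')\,(f(s')-f(s)),\qquad \Gamma_Q=\lambda(\lambda I-\mathcal L_Q)^{-1}.$$
Both depend only on the off-diagonal entries of $Q$, and $\Gamma_Q$ is a stochastic matrix.

If $Q$ is stochastic and $\gamma=1/(1+\lambda)$, then $\Gamma_Q=(1-\gamma)\sum_{i\ge0}\gamma^iQ^i$. Thus $\Gamma_{P_\pi}r_\pi$ is the normalized discounted value of $\pi$. Some policy in $\Pi$ maximizes it at all states simultaneously.

### 2.2 Average Reward MDPs

Call $Q$ *unichain* if some state can be reached from every state along positive entries. In that case there is a unique probability vector $\eta$ with $\eta\mathcal L_Q=0$, the stationary distribution.

**Assumption 1.** *Each $\pi\in\Pi$ has a stationary distribution $\eta_\pi$, and for a known integer $t\ge1$,*
$$t_{\rm mix}:=\max_{\pi\in\Pi}\min\Big\{m\ge1:\max_s\|P_\pi^m(s,\cdot)-\eta_\pi\|_1\le\tfrac12\Big\}\le t.$$

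This is the setting of Wang et al. (2023). Let $\Delta(Q)=\frac12\max_{s,s'}\|Q(s,\cdot)-Q(s',\cdot)\|_1$ be the Dobrushin coefficient. It is submultiplicative, and Assumption 1 gives $\Delta(P_\pi^t)\le\frac12$ for $\pi\in\Pi$.

Every randomized stationary policy is also unichain, because its support contains a deterministic policy. Its average reward is $\alpha^\pi=\eta_\pi[r_\pi]$. Fix $\bar\pi\in\Pi$ attaining $\bar\alpha=\max_{\pi\in\Pi}\alpha^\pi$.

A *mixture* is a probability distribution on $\Pi$. Its average reward $\alpha$ is the mean of $\alpha^\pi$ under that distribution. This value can be earned along a single trajectory: in epoch $j$, draw a new policy independently and run it for $j$ steps. The epoch's reward lies in $[0,j]$ and has conditional mean $j\alpha+O(t)$. By the martingale strong law, the time average converges to $\alpha$ almost surely.

We do not allow general history-dependent outputs, since they could do all their learning after deployment.

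## 3 Sample Complexities under a Generative Model

A query at $(s,a)$ returns an independent draw from $p_{s,a}$. Algorithms may be randomized and may choose their queries adaptively. Fix $\epsilon\in(0,1]$.

Let $N_{\rm det}$, $N_{\rm stat}$ and $N_{\rm mixture}$ be the least query budgets with which some algorithm returns an $\epsilon$-efficient policy, with probability at least $3/4$, on every MDP satisfying Assumption 1. The outputs are restricted to deterministic stationary policies, randomized stationary policies and mixtures, respectively.

### 3.1 Lower Bounds

**Theorem 1.** *Let $k\ge1$ be an integer. Suppose that $m:=\lfloor(|S|-2)/k\rfloor\ge14$ and $\epsilon\le1/(20k\log(8k))$. Consider any algorithm that makes at most $N$ queries and returns a randomized stationary policy. On some MDP satisfying Assumption 1, its output is $\epsilon$-efficient with probability at most*
$$2^{-k}+\frac{2N}{t}\exp\Big(-\frac{m}{2(k+1)\epsilon}\Big).$$
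*In particular, for $|S|\ge16$ and $\epsilon\le1/42$,*
$$N_{\rm stat}\ge\frac t8\exp\Big(\frac{|S|-2}{4\epsilon}\Big).$$

**Theorem 2.** *We have $N_{\rm det}=\infty$. Moreover, let $d=\min\{\lfloor\log_2|S|\rfloor-1,\lfloor t/3\rfloor\}$ and $K=2^d|A|$. If $K\ge120$, then*
$$\min\{N_{\rm stat},N_{\rm mixture}\}\ge\frac{tK}{8}\Big(\frac K{30}\Big)^{1/\epsilon}.$$

Both proofs are in Appendix A.

*Remark.* By varying $k$, Theorem 1 gives an exponential bound for every fixed positive success probability. Since $K\ge|A|$, the two theorems together give $N_{\rm stat}\ge\frac t8\exp((|S|+\log|A|)/(7\epsilon))$ for $|S|\ge16$ and $\epsilon\le1/42$. If $t\ge3\log_2|S|$, then $K\ge|S||A|/4$. This gives the lower bound in item 3 of Theorem 0 whenever $|S||A|\ge480$.

### 3.2 An Upper Bound for Mixtures

Both of our algorithms draw $n$ samples at each pair and form the empirical laws $\hat p_{s,a}$. Given $\delta\in(0,1)$ and $\theta\in(0,1]$, put
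$$\beta=\log(2|S|^2|A|/\delta),\qquad n_0=24\beta/\theta^2.$$
A transition $(s,a,s')$ with $s'\ne s$ is *visible* if it was observed at least $n_0$ times, and *hidden* otherwise. The kernel $\widehat P^{\rm vis}$ assigns the empirical probabilities to visible transitions and puts all remaining mass on self-loops.

> **Algorithm 1: Planning with power-law perturbations.**
>
> 1. Let $\kappa\in(0,1)$ solve $60\kappa\log^2B=\epsilon$, where $B=2e^3|S||A|/\kappa$. Set
> $$\lambda=\frac\kappa t,\qquad\rho=\frac\kappa2B^{-1/\epsilon},\qquad\theta=\frac{\kappa}{2|S|},\qquad n=\Big\lceil\frac{2|S|n_0}{\rho\lambda}\Big\rceil.$$
> 2. Draw $n$ samples at each pair and form $\widehat P^{\rm vis}$.
> 3. Let $Z(s,a)=U_{s,a}^{|S||A|/\kappa}$, where the $U_{s,a}$ are independent and uniform on $(0,1)$.
> 4. Let $\hat\pi_Z\in\Pi$ be optimal for reward $r+Z$, kernel $\widehat P^{\rm vis}$ and discount factor $1/(1+\lambda)$. Break ties by a fixed rule.
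> 5. Return the mixture given by the law of $\hat\pi_Z$, with the samples held fixed.

The function $60\kappa\log^2B$ increases on $(0,1]$ from $0$ to a value above $1$, so $\kappa$ is well defined. It satisfies $\kappa\le1/540$, $\log B\ge4$ and $1/\kappa=O(\epsilon^{-1}\log^2(|S||A|/\epsilon))$.

**Theorem 3.** *Under Assumption 1, the output of Algorithm 1 is $\epsilon$-efficient with probability at least $1-\delta$. The number of queries is at most*
$$\frac{385\,\beta\,t\,|S|^4|A|}{\kappa^4}\Big(\frac{2e^3|S||A|}{\kappa}\Big)^{1/\epsilon}.$$

The proof is in Appendix B.1.

*Remark.* For fixed $\epsilon$, this is $\widetilde O(t|S|^3(|S||A|)^{1+1/\epsilon})$. By Theorem 2, the linear dependence on $t$ and the exponent of $|A|$ are optimal. A draw from the mixture requires solving one discounted MDP and uses no further samples.

### 3.3 An Upper Bound for Stationary Policies

Let $W(s,s')$ be the largest value of $\hat p_{s,a}(s')$ over visible transitions $(s,a,s')$, and let $a(s,s')$ attain it. This defines a weighted directed graph.

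A *best route* is a path with the largest product of weights among paths with the same endpoints. To break ties, number the edges and minimize the sum of $2^i$ over the edges $i$ used. Best routes are then unique and simple, and their subpaths are best routes.

> **Algorithm 2: Empirical planning or random-target routing.**
>
> 1. Set $D=|S|\log(16t)+4|S|+\log(2|S||A|)$, $\tau=e^{-3D/\epsilon}$, $\theta=1$ and $n=\lceil\beta(15t|S|/(\epsilon\tau))^2\rceil$. Draw $n$ samples at each pair.
> 2. For $\pi\in\Pi$, let $\hat\alpha^\pi=\hat\eta_\pi[r_\pi]$, where $\hat\eta_\pi$ is any stationary distribution of the full empirical matrix $\widehat P_\pi$. If $\max_\pi\hat\alpha^\pi\ge\tau$, return a maximizer.
> 3. Otherwise return the following stationary policy $\pi^\circ$. At state $s$, with probability $1/2$, play a uniform action. With probability $1/2$, draw a uniform $y\in S$ and play $a(s,s')$, where $(s,s')$ is the first edge of the best route from $s$ to $y$. If there is no such edge, play a fixed action.

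**Theorem 4.** *Under Assumption 1, the output of Algorithm 2 is $\epsilon$-efficient with probability at least $1-\delta$. Consequently, for an absolute constant $C$,*
$$N_{\rm stat}\le\exp\Big(C\,\frac{|S|\log(2t)+\log|A|}{\epsilon}\Big).$$

The proof is in Appendix B.2.

## 4 Concluding Remarks

Two gaps remain. For stationary policies, the exponents in our upper and lower bounds differ by at most a factor of order $\log(2t)$. For mixtures, the bounds differ by $|S|^3$ and by constants and logarithmic powers that depend on $\epsilon$. Both algorithms also require an upper bound on the mixing time.

The positive results have no analogue for minimizing rare costs. Take the instances of Appendix A.2 with $d=0$ and two actions, and treat the reward as a cost. The optimal cost is zero in both instances, and a policy from any of our three classes has zero cost in at most one of them. Letting $h\downarrow0$ in Lemma 1 shows that no finite budget guarantees a cost bounded by a multiple of a positive power of the optimum.

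# Appendices

The *weight* of a walk is the product of the matrix entries along it. We use the following form of loop erasure twice. Every walk is a simple path with a closed walk, possibly empty, inserted at each vertex. Suppose the closed walks at each vertex have total weight at most $C$. Then the walks that reduce to a given simple path with $J$ vertices have total weight at most $C^J$ times the weight of that path.

## A Proofs of the Lower Bounds

**Lemma 1.** *Consider a reference MDP and finitely many instances with the same reward function. Instance $i$ differs from the reference only in a set $\mathcal Z_i$ of rows, each by total variation at most $h'$. Suppose every allowed output is $\epsilon$-efficient in at most a fraction $f$ of the instances. Suppose also that every row belongs to at most a fraction $f'$ of the sets $\mathcal Z_i$. Then any algorithm with $N$ queries succeeds on some instance with probability at most $f+f'h'N$.*

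The proof is in Appendix D.

Put $c=\min\{1,2/t\}$. Every MDP below has a state $o$ that receives mass at least $3c/4$ from every row. Since $(1-3c/4)^t\le1/4$, Assumption 1 holds. The reward is $1$ at a state $\star$ and $0$ elsewhere. Unused states move to $o$ and are never entered.

The right side of (1.1) increases with $\bar\alpha$. Hence, whenever $\bar\alpha\ge\alpha_0>0$, efficiency requires
$$\alpha\ge\alpha_0e^{-\epsilon\ell(\alpha_0)}.\tag{A.1}$$

### A.1 Proof of Theorem 1

Let $q=1/(8k)$ and $h=\exp(-m/(2(k+1)\epsilon))\le1/8$. The states are $o$, $\star$, and $k$ corridors, each with positions $1,\dots,m$.

We first define a base kernel $P^\flat$. In a corridor, one action, denoted $+$, moves one position to the right with probability $q$. Every other action moves one position to the left with probability $q$. Moves off a corridor, and all unassigned mass, go to $o$. This describes the reference MDP.

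For $\sigma\in\{+,-\}^k$, let corridor $j$ have entrance $1$ and exit $m$ if $\sigma_j=+$, and the reverse otherwise. Instance $\sigma$ has the following additional transitions:

- from $o$ to the entrance of corridor $1$;
- from the exit of corridor $j$ to the entrance of corridor $j+1$, for $j<k$;
- from the exit of corridor $k$ to $\star$.

Each has probability $h$ under every action, taken from the mass going to $o$. Every base row still gives mass at least $3/4$ to $o$.

The actual kernel stays in place with probability $1-c$ and otherwise follows $P^\flat$. This changes no stationary distribution, so we compute rewards using $P^\flat$. Actual rows differ from the reference by at most $ch\le2h/t$.

In instance $\sigma$, the policy that always moves toward the exit gives
$$\bar\alpha\ge\alpha_0:=\tfrac34h^{k+1}q^{k(m-1)}.$$
By the choice of $h$ and the bound on $\epsilon$,
$$\epsilon\ell(\alpha_0)\le\epsilon(k+1)\log(1/h)+\epsilon km\log(8k)\le0.55m.\tag{A.2}$$

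Now fix a stationary policy $\pi$. Let $x_{j,i}$ be its probability of playing $+$ at position $i$ of corridor $j$, and set
$$X_j^+=\prod_{i=1}^{m-1}x_{j,i},\qquad X_j^-=\prod_{i=2}^m(1-x_{j,i}).$$
Since $x(1-x)\le1/4$, we have $\min\{X_j^+,X_j^-\}\le2^{2-m}$ for each $j$. Therefore $\prod_jX_j^{\sigma_j}\le2^{2-m}$ for all but at most one $\sigma$.

In instance $\sigma$, the ratio $\eta_\pi(\star)/\eta_\pi(o)$ is the total weight of walks from $o$ to $\star$ that do not return to $o$. All of them reduce to the path that crosses each corridor directly. A closed walk at a corridor state that avoids $o$ stays in that corridor and has even length. Such walks have total weight at most $(1-q^2)^{-1}$. Thus
$$\alpha^\pi\le h^{k+1}q^{k(m-1)}(1-q^2)^{-km}\prod_jX_j^{\sigma_j}.$$

We have $(1-q^2)^k\ge1-kq^2\ge63/64$. So, for all but at most one $\sigma$,
$$\alpha^\pi\le\tfrac{16}3\big(\tfrac{32}{63}\big)^m\alpha_0<e^{-0.55m}\alpha_0,$$
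where the last step uses $m\ge14$. By (A.1) and (A.2), $\pi$ is efficient in at most one instance.

Apply Lemma 1 with $f=2^{-k}$, $f'=1$ and $h'=2h/t$. The bound on $N_{\rm stat}$ is the case $k=1$. ∎

### A.2 Proof of Theorem 2

Use $\star$ and a complete binary tree of depth $d$ rooted at $o$. This takes $2^{d+1}\le|S|$ states.

At each step the chain resets to $o$ with probability $\varrho=3c/4$. If it does not reset, an internal node moves to its left child under the first action and to its right child under the others. Leaves and $\star$ stay in place. This describes the reference MDP.

There are $K$ pairs $z=(s,a)$ with $s$ a leaf. For $0<h\le1/4$, instance $z$ redirects mass $ch$ in row $z$ from staying in place to $\star$.

Fix a stationary policy $\pi$. Let $\phi_s$ be $(1-\varrho)^d$ times the probability that $\pi$ chooses the branch leading to $s$. The balance equations show that leaf $s$ has stationary mass $\phi_s$ in the reference MDP. They also show that in instance $z=(s,a)$,
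$$\alpha^\pi=\frac{ch}{\varrho}\cdot\frac{\varrho\,\phi_s\,\pi(a|s)}{\varrho+ch\,\pi(a|s)}.\tag{A.3}$$
Put $x_z=\phi_s\pi(a|s)$. Then
$$\alpha^\pi\le\tfrac43hx_z,\qquad\sum_zx_z\le1.\tag{A.4}$$
By averaging, (A.4) also holds for mixtures.

The policy that heads to $s$ and plays $a$ has $\phi_s\ge1-d\varrho\ge1/2$. By (A.3), $\bar\alpha\ge h/2$.

Take $h=(30/K)^{1/\epsilon}\le1/4$. By (A.1) and (A.4), efficiency in instance $z$ requires
$$x_z\ge\frac38\Big(\frac h{2e}\Big)^\epsilon\ge\frac{3}{8}\cdot\frac{30}{2eK}\ge\frac2K.$$
This holds for at most half of the pairs. Lemma 1, with $f=1/2$, $f'=1/K$ and $h'=2h/t$, gives $N\ge tK/(8h)$.

For deterministic policies, use the same construction with $d=0$. A deterministic policy has positive reward in exactly one of the $|A|$ instances. Lemma 1 bounds the success probability by $1/2+hN$. Since $h>0$ is arbitrary, $N_{\rm det}=\infty$. ∎

## B Analysis of the Algorithms

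We use three auxiliary lemmas, proved in Appendix D.

**Lemma 2.** *With probability at least $1-\delta$, every transition probability $p$ and its estimate $\hat p$ satisfy $|\hat p-p|\le\sqrt{2p\beta/n}+\beta/n$. On this event, visible transitions satisfy $e^{-\theta}\le\hat p/p\le e^\theta$, and hidden transitions satisfy $p\le2n_0/n$.*

**Lemma 3** (compare O'Cinneide, 1993). *Suppose $e^{-\theta}Q\le Q'\le e^\theta Q$ off the diagonal. Then corresponding entries of $\Gamma_Q$ and $\Gamma_{Q'}$ are within a factor $e^{2|S|\theta}$. If $Q$ is unichain, the same holds for the stationary distributions.*

**Lemma 4.** *Let $\lambda=\kappa/t$ with $\kappa\le1/20$. Let $Q$ be stochastic, with $\Delta(Q^{2t})\le1/2$ and stationary distribution $\nu$. If $f:S\to[0,1]$ and $\nu[f]\ge x>0$, then*
$$\min_s\Gamma_Qf(s)\ge e^{-8\kappa\ell(x)}\nu[f].$$

In Appendices B and C we fix samples for which the event of Lemma 2 holds. We may assume $\bar\alpha>0$, and we write $L=\ell(\bar\alpha)\ge1$. The goal is to show $\log(\bar\alpha/\alpha)\le\epsilon L$.

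### B.1 Proof of Theorem 3

Define $P^{\rm vis}$ like $\widehat P^{\rm vis}$, but with the true probabilities of the visible transitions. Let $P^{\rm hid}$, with rows $p^{\rm hid}_{s,a}$, contain the true probabilities of the hidden transitions and zeros elsewhere. By Lemma 2, its row sums are at most $\rho\lambda$.

The rows of $P^{\rm vis}$ and $P$ differ by at most $\rho\lambda$ in total variation. Hence
$$\Delta\big((P^{\rm vis}_{\bar\pi})^{2t}\big)\le\tfrac14+4t\rho\lambda\le\tfrac12.$$
So Lemma 4 applies to $P^{\rm vis}_{\bar\pi}$. Let $\nu$ be its stationary distribution, and set
$$\Gamma=\Gamma_{P^{\rm vis}_{\bar\pi}},\qquad M=\lambda^{-1}P^{\rm hid}_{\bar\pi}\Gamma,\qquad g=Mr_{\bar\pi}.$$
The row sums of $M$ and the entries of $g$ are at most $\rho$.

Let $\hat v_Z$ be the normalized optimal value in step 4 of Algorithm 1. Optimality and Lemma 3 give
$$\hat v_Z\ge\Gamma_{\widehat P^{\rm vis}_{\bar\pi}}(r_{\bar\pi}+Z_{\bar\pi})\ge e^{-\kappa}\Gamma(r_{\bar\pi}+Z_{\bar\pi}).\tag{B.1}$$

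The first proposition says that the planner's value is nearly earned when the hidden transitions pay for the perturbation.

**Proposition B.1.** *Suppose that $Z(s,a)\le\lambda^{-1}p^{\rm hid}_{s,a}[\hat v_Z]+\kappa\min\hat v_Z$ for every $(s,a)$. Then*
$$\alpha^{\hat\pi_Z}\ge e^{-\kappa}(1-2\kappa)\min\hat v_Z.$$

The second decomposes the optimal reward according to where its hidden transitions start. An *itinerary* is a sequence $x=(x_1,\dots,x_J)$ of distinct states. Its weight is
$$w(x)=\nu(x_1)M(x_1,x_2)\cdots M(x_{J-1},x_J)\,g(x_J).$$
The empty itinerary has weight $\nu[r_{\bar\pi}]$.

**Proposition B.2.** *Let $\alpha_1=e^{-8\kappa L}\bar\alpha$. There are an integer $J_0\ge0$ and a set $\mathcal I$ of itineraries of length at most $J_0$ such that*
$$J_0\log B\le\epsilon(1+8\kappa)L,\qquad\min_{x\in\mathcal I}w(x)\ge\frac{\kappa\alpha_1}{(3|S|)^{J_0}},\qquad\sum_{x\in\mathcal I}w(x)\ge\frac{(1-2\kappa)\alpha_1}{2^{J_0}}.$$

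Both propositions are proved in Appendix C. To deduce the theorem, put
$$\mu=\frac{\kappa}{|S||A|},\qquad y=\kappa\alpha_1(3e^2|S|)^{-J_0},\qquad\Lambda=\ell(y).$$
Then $e^{-2J_0}w(x)\ge y$ for every $x\in\mathcal I$. Since $3e^2|S|\le B$ and $\log B\ge4$,
$$L\le\Lambda=(1+8\kappa)L+\log(1/\kappa)+J_0\log(3e^2|S|)\le4L+\log B\le2L\log B.\tag{B.2}$$

**The event of guessing an itinerary.** For $x\in\mathcal I$ of length $J$, write
$$Z_j=Z(x_j,\bar\pi(x_j)),\qquad z_j=e^{-2(J-j+1)}\Big(\prod_{i=j}^{J-1}M(x_i,x_{i+1})\Big)g(x_J).$$
Note that $y\le z_j\le e^{-2}$. Let $E_x$ be the event that $z_j<Z_j\le ez_j$ for $1\le j\le J$, and that every other coordinate of $Z$ is at most $e^{-3\Lambda}$. On $E_x$,
$$Z_j\le e^{-1}M(x_j,x_{j+1})Z_{j+1}\quad(j<J),\qquad Z_J\le e^{-1}g(x_J).\tag{B.3}$$

Thus the coordinates exceeding $e^{-3\Lambda}$ are exactly $Z_1<\dots<Z_J$. They determine $x$, so the events $E_x$ are disjoint.

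Each coordinate of $Z$ has distribution function $z^\mu$ on $[0,1]$. The interval $(z_j,ez_j]$ therefore has probability $z_j^\mu(e^\mu-1)\ge\mu e^{-3\Lambda\mu}$. By independence,
$$\Pr(E_x)\ge\mu^{J_0}e^{-3\kappa\Lambda}.\tag{B.4}$$

**The reward on this event.** Take $f=Z_1\mathbf 1_{\{x_1\}}$, or $f=r_{\bar\pi}$ if $x$ is empty. On $E_x$ we have $f\le r_{\bar\pi}+Z_{\bar\pi}$ and $\nu[f]\ge e^{-2J_0}w(x)\ge y$. By (B.1) and Lemma 4,
$$\min\hat v_Z\ge e^{-9\kappa\Lambda-2J_0}w(x).\tag{B.5}$$

We now check the hypothesis of Proposition B.1. At the pairs on the itinerary, (B.1) and (B.3) give
$$\lambda^{-1}p^{\rm hid}_{x_j,\bar\pi(x_j)}[\hat v_Z]\ge e^{-\kappa}(g+MZ_{\bar\pi})(x_j)\ge Z_j.$$
At all other pairs, (B.5) and $\kappa\ge y\ge e^{-\Lambda}$ give
$$\kappa\min\hat v_Z\ge\kappa e^{-\Lambda}y\ge e^{-3\Lambda}\ge Z(s,a).$$
So Proposition B.1 applies on $E_x$.

**Summation.** Let $\alpha$ be the average reward of the mixture. Combining both propositions with (B.4) and (B.5), we obtain
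$$\alpha\ge\Big(\frac{\mu}{2e^2}\Big)^{J_0}e^{-12\kappa\Lambda-\kappa}(1-2\kappa)^2\alpha_1\ge\Big(\frac eB\Big)^{J_0}e^{-26\kappa\Lambda}\bar\alpha.$$
Here we used $(1-2\kappa)^2\ge e^{-5\kappa}$ and $1\le L\le\Lambda$. By (B.2) and the bound on $J_0$,
$$\begin{aligned}\log\frac{\bar\alpha}{\alpha}&\le\epsilon(1+8\kappa)L\Big(1-\frac1{\log B}\Big)+52\kappa L\log B\\&\le\epsilon L-\frac{\epsilon L}{\log B}+60\kappa L\log B=\epsilon L.\end{aligned}$$
Finally, $n=\lceil384\beta t|S|^3B^{1/\epsilon}/\kappa^4\rceil$, which gives the stated number of queries. ∎

### B.2 Proof of Theorem 4

The following proposition is proved in Appendix C.

**Proposition B.3.** *For every $\pi\in\Pi$ and $x\in S$, there is a simple path $x=y_0,\dots,y_m$, with $m\ge0$, such that*
$$r_\pi(y_m)\prod_{i=1}^mP_\pi(y_{i-1},y_i)\ge(16t)^{-|S|}\alpha^\pi.$$

For $\pi\in\Pi$, the function $u=\sum_{i\ge0}(P_\pi^ir_\pi-\alpha^\pi)$ satisfies $r_\pi-\alpha^\pi=u-P_\pi u$ and $\max u-\min u\le2t$. By Lemma 2,
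$$|\hat\alpha^\pi-\alpha^\pi|=|\hat\eta_\pi(\widehat P_\pi-P_\pi)u|\le3t|S|\sqrt{\beta/n}\le\epsilon\tau/5.$$

Suppose first that the algorithm stops in step 2. Then $\bar\alpha\ge4\tau/5$, and the output earns at least
$$\bar\alpha-2\epsilon\tau/5\ge(1-\epsilon/2)\bar\alpha\ge e^{-\epsilon}\bar\alpha.$$
It is therefore efficient.

Otherwise $\bar\alpha\le2\tau$, and so $L\ge3D/\epsilon$. In this case we show that $\pi^\circ$ is efficient.

**Visible segments.** Consider a simple path of visible transitions under $\bar\pi$, with true weight $w$. Let $z_0,\dots,z_m$ be the best route with the same endpoints. By Lemma 2, its $W$-weight is at least $e^{-|S|}w$.

At $z_{i-1}$, each of the targets $z_i,\dots,z_m$ selects the edge $(z_{i-1},z_i)$. Therefore
$$P_{\pi^\circ}(z_{i-1},z_i)\ge\frac{m-i+1}{2|S|}\cdot\frac{W(z_{i-1},z_i)}e.$$
Since $|S|^m/m!\le e^{|S|}$ and $m\le|S|$, the route has $P_{\pi^\circ}$-weight at least
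$$\frac{m!}{(2e|S|)^m}\,e^{-|S|}w\ge e^{-4|S|}w.\tag{B.6}$$

**The whole path.** Choose $x$ with $\eta_{\pi^\circ}(x)\ge1/|S|$, and apply Proposition B.3 to $\bar\pi$ and $x$. Suppose the resulting path has $J$ hidden transitions. Each has probability at most $48\beta/n\le\tau$, so $\tau^J\ge(16t)^{-|S|}\bar\alpha$. Taking logarithms gives $3DJ/\epsilon\le L+D\le2L$.

Replace each of the at most $J+1$ visible segments by its best route, using (B.6). At each hidden transition, and at the final state, $\pi^\circ$ plays the action of $\bar\pi$ with probability at least $1/(2|A|)$. Stationarity gives $\eta_{\pi^\circ}(s')\ge\eta_{\pi^\circ}(s)P_{\pi^\circ}(s,s')$ at every step of the resulting walk. Hence
$$\alpha^{\pi^\circ}\ge\frac1{|S|}\Big(\frac{e^{-4|S|}}{2|A|}\Big)^{J+1}(16t)^{-|S|}\bar\alpha\ge e^{-(J+1)D}\bar\alpha.$$
Since $JD\le2\epsilon L/3$ and $D\le\epsilon L/3$, the policy $\pi^\circ$ is efficient.

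With $\delta=1/4$, the number of queries is $|S||A|n=\exp(O(D/\epsilon))$. ∎

## C Proofs of Key Propositions

### C.1 Proof of Proposition B.1

Write $\pi=\hat\pi_Z$ and $v=\hat v_Z\ge0$. The definition of $v$ and the hypothesis give
$$\lambda v-\mathcal L_{\widehat P^{\rm vis}_\pi}v=\lambda(r_\pi+Z_\pi)\le\lambda r_\pi+P^{\rm hid}_\pi v+\lambda\kappa v.$$
The bound on the hidden row sums gives $P^{\rm hid}_\pi v\le\mathcal L_{P^{\rm hid}_\pi}v+\rho\lambda v$. Put $Q=\widehat P^{\rm vis}_\pi+P^{\rm hid}_\pi$. Since $\rho\le\kappa$,
$$(1-2\kappa)v\le r_\pi+\lambda^{-1}\mathcal L_Qv.$$

Off the diagonal, $Q$ and $P_\pi$ agree within a factor $e^\theta$. By Lemma 3, the stationary distribution $\eta'$ of $Q$ satisfies $\eta'\le e^\kappa\eta_\pi$. Integrating the last display against $\eta'$ yields
$$(1-2\kappa)\min v\le\eta'[r_\pi]\le e^\kappa\alpha^\pi.\qquad∎$$

### C.2 Proof of Proposition B.2

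Let $v=\Gamma_{P_{\bar\pi}}r_{\bar\pi}$. Lemma 4 gives $\min v\ge\alpha_1$. Splitting the generator into its visible and hidden parts,
$$\lambda v-\mathcal L_{P^{\rm vis}_{\bar\pi}}v=\lambda r_{\bar\pi}+\mathcal L_{P^{\rm hid}_{\bar\pi}}v\le\lambda(r_{\bar\pi}+b),\qquad b:=\lambda^{-1}P^{\rm hid}_{\bar\pi}v.$$
Thus $v\le\Gamma(r_{\bar\pi}+b)$, and consequently $b\le M(r_{\bar\pi}+b)$. Iterating the second inequality and using $\nu\Gamma=\nu$, we obtain
$$\alpha_1\le\nu[v]\le\sum_{J\ge0}\nu M^Jr_{\bar\pi}.$$

Let $J_0\ge0$ be the least integer with $2\rho^{J_0+1}\le\kappa\alpha_1$. The terms with $J>J_0$ sum to at most $\kappa\alpha_1$. If $J_0\ge1$, minimality gives $\kappa\alpha_1<2\rho^{J_0}\le\kappa B^{-J_0/\epsilon}$. In all cases, therefore,
$$J_0\log B\le\epsilon\log(1/\alpha_1)\le\epsilon(1+8\kappa)L.$$

The term $\nu M^Jr_{\bar\pi}$ is the sum of $w(x)$ over all sequences of length $J$, with repetitions allowed. The closed $M$-walks at any state have total weight at most $1/(1-\rho)\le2$. Loop erasure gives
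$$\sum_x2^{|x|}w(x)\ge(1-\kappa)\alpha_1,$$
where the sum is over itineraries of length $|x|\le J_0$.

Let $\mathcal I$ consist of those with $w(x)\ge\kappa\alpha_1(3|S|)^{-J_0}$. Since $\sum_{J\le J_0}(2|S|)^J\le(3|S|)^{J_0}$, the others contribute at most $\kappa\alpha_1$ to this sum. The bound $2^{|x|}\le2^{J_0}$ completes the proof. ∎

### C.3 Proof of Proposition B.3

We use the matrix-forest theorem (see Chebotarev and Agaev, 2002). A *forest* $F$ on $S$ consists of a set of roots and one outgoing edge from each other state, with no cycles. For a nonnegative matrix $Q$, put
$$w_\lambda(F)=\lambda^{\#\text{roots}}\prod_{(s,s')\in F}Q(s,s').$$
The theorem states that
$$\det(\lambda I-\mathcal L_Q)=\sum_Fw_\lambda(F),\qquad\Gamma_Q(s,y)=\frac{\sum_{F:\ s\text{ leads to the root }y}w_\lambda(F)}{\sum_Fw_\lambda(F)}.\tag{C.1}$$
Let $T_y$ be the sum of the edge products of the forests whose only root is $y$. For unichain $Q$, letting $\lambda\downarrow0$ gives the Markov chain tree theorem,
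$$\eta(y)=T_y\Big/\sum_{y'}T_{y'}.\tag{C.2}$$

Take $Q=P_\pi$. On row vectors with zero sum, $Q^t$ contracts the $\ell_1$ norm by a factor of at least two. So the $|S|-1$ eigenvalues $\xi_i$ of $Q$ on this subspace satisfy $|\xi_i|\le2^{-1/t}\le1-1/(2t)$. Comparing coefficients of $\lambda$ in (C.1),
$$\sum_{y'}T_{y'}=\prod_i(1-\xi_i)\ge(2t)^{-|S|}.\tag{C.3}$$

Fix $y$. Every tree rooted at $y$ contains a simple path from $x$ to $y$. Summing over the outgoing edges of the remaining states contributes at most $1$. Thus $T_y$ is at most the total weight of the simple paths from $x$ to $y$.

Let $\omega(s)$ be the largest weight of a path from $s$ to $y$, with $\omega(y)=1$. Then $Q(s,s')\omega(s')\le\omega(s)$. We claim that
$$T_y\le4^{|S|}\omega(x).\tag{C.4}$$

This is clear if $x=y$. Otherwise, order $S$ so that $\omega$ is nondecreasing and $y$ comes last. Call a step of a path a *record* if it enters a state later in this order than all states visited before. The last step is always a record.

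Group the simple paths of positive weight by their set of record times and their set of record states $s_1,\dots,s_j=y$. There are at most $4^{|S|}$ groups. Put $s_0=x$.

The step into $s_i$ starts from a state $s$ with $\omega(s)\le\omega(s_{i-1})$. Its probability is therefore at most $\omega(s_{i-1})/\omega(s_i)$. The steps from $s_{i-1}$ up to that record form a walk of prescribed length from a prescribed state, and such walks have total weight at most $1$. Each group thus has weight at most $\prod_i\omega(s_{i-1})/\omega(s_i)=\omega(x)$. This proves (C.4).

Finally, choose $y$ with $\eta_\pi(y)r_\pi(y)\ge\alpha^\pi/|S|$. By (C.2)–(C.4),
$$\alpha^\pi\le|S|(8t)^{|S|}\omega(x)r_\pi(y)\le(16t)^{|S|}\omega(x)r_\pi(y).\qquad∎$$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Couple the run on instance $i$ with the run on the reference MDP. Use the same internal randomness, and couple each answer maximally for as long as the runs agree.

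A query can separate the runs only if it lies in $\mathcal Z_i$, and then it does so with probability at most $h'$. Let $N_i$ count the reference run's queries in $\mathcal Z_i$. The success probability on instance $i$ is at most
$$\Pr(\text{the reference output is efficient in instance }i)+h'\,\mathbb E N_i.$$
Averaging over $i$ bounds the first term by $f$ and the second by $f'h'N$. ∎

### D.2 Proof of Lemma 2

The first claim is Bernstein's inequality with a union bound over the $|S|^2|A|$ entries.

Put $X=n\hat p$ and $\bar X=np$. Since $\sqrt{2\bar X\beta}\le\theta\bar X/4+2\beta/\theta$,
$$|X-\bar X|\le\theta(\bar X/4+n_0/8).$$
If $X<n_0$, this gives $\bar X\le3n_0/2$. If $X\ge n_0$, it gives $|X-\bar X|\le\frac{3\theta}8\max\{X,\bar X\}$. The ratio of the smaller to the larger is then at least $1-3\theta/8\ge e^{-\theta}$. ∎

### D.3 Proof of Lemma 3

A forest has fewer than $|S|$ edges. Replacing $Q$ by $Q'$ therefore changes each numerator and each denominator in (C.1) and (C.2) by a factor of at most $e^{|S|\theta}$. ∎

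### D.4 Proof of Lemma 4

Since $\ell$ is decreasing, we may take $x=\nu[f]$. Let $j=\lceil\log_2(1/x)\rceil\le\frac32\ell(x)$. For $i\ge0$, submultiplicativity of $\Delta$ gives
$$Q^{2tj+i}f\ge x-2^{-j-\lfloor i/(2t)\rfloor}\ge x\big(1-2^{-\lfloor i/(2t)\rfloor}\big).$$
Discard the first $2tj$ terms of the series for $\Gamma_Qf$, which are nonnegative. Using $\gamma\ge e^{-\lambda}$ and $1-\gamma\le\lambda$, we obtain
$$\Gamma_Qf\ge\gamma^{2tj}x(1-4t\lambda)\ge e^{-3\kappa\ell(x)}(1-4\kappa)x\ge e^{-8\kappa\ell(x)}x.$$
The last step uses $1-4\kappa\ge e^{-5\kappa}$ and $\ell(x)\ge1$. ∎
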